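# Closing the Approximation Gap in Latent SDEs Can Require Simulation

Claude

*Autonomous unpublished manuscript*

## Abstract

Simulation-free variational inference (VI) fits a latent stochastic differential equation (SDE) by prescribing one-time marginals and supplying a drift that realizes them. Helmholtz-SDE (Smith, Trippe and Linderman, 2026) approximates the best such drift when the marginals are Gaussian and the diffusion is state-independent. We show that, in the worst case, neither assumption can be dropped.

We consider all methods that access the prior through $n$ pointwise queries, train in any way, and then produce a state and its drift in $R$ adaptive rounds. For each assumption, we construct smooth priors in dimension $K=O(\log n\kappa)$ that violate only that assumption, by a factor $\kappa\gtrsim R^2K^7$. With probability at least $1/4$, the KL term of the method's objective is $\Omega(\kappa/(R^2K^7))$ times that of a process with explicit marginals. This holds whichever marginals the method chooses.

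For bounded $R$, the factor $\kappa$ is optimal up to logarithms: we attain it at fixed marginals, up to Monte Carlo error. When both assumptions hold and the drift is smooth, the same construction removes the polynomial truncation in Helmholtz-SDE. It estimates the optimal objective without bias from two Jacobian evaluations.

## 1 Introduction

A latent SDE explains a time series through a hidden diffusion observed with noise. VI approximates the posterior over paths by a second diffusion. Simulation-based methods parameterize its drift and integrate it step by step [1]. Simulation-free methods parameterize its marginals, so that a state at any time can be drawn directly [2, 3].

Many drifts share the same marginals. Smith, Trippe and Linderman [4] showed that the drifts chosen by earlier methods can leave an unbounded approximation gap. They identified the optimal drift through a weighted Helmholtz decomposition. Their algorithm requires Gaussian marginals and state-independent diffusion, and it truncates the correction at a polynomial degree $\ell$ at a cost of order $K^{\ell+1}$. They suggest that a learned correction could lift the first two requirements. Gauge Matching [5] has since supplied learned corrections that are valid for state-dependent diffusion. The optimality guarantees of both papers concern the linear-Gaussian model, and they leave open whether a simulation-free drift can be near-optimal in general.

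In this work, we show that it cannot. Once either requirement is removed, there are priors on which every method with few rounds of access to the prior incurs an arbitrarily large gap with constant probability (Theorem 1, Corollary 1). The bound covers computed corrections, learned corrections and their combinations. Approximating the marginals is easy in these examples. In one of them, a process whose marginals all equal a known Gaussian is arbitrarily close to the target. The obstacle is evaluating a good drift that is *compatible* with marginals one can sample.

The truncation, by contrast, can be removed. For Gaussian marginals, constant diffusion and a smooth drift, we give an exactly compatible correction with error $O(1/n)$ after one round of $n$ queries (Theorem 3). Reweighting it gives the upper bound that matches Theorem 1 (Corollary 2).

## 2 Problem Statement

**Model.** The prior $\mathbb P$ and a variational law $\mathbb Q$ are weak solutions on $[0,T]$ of

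$$
\mathbb P:\ dx=f_p(x)\,dt+\Sigma(x)^{1/2}dW,\qquad \mathbb Q:\ dx=f(x,t)\,dt+\Sigma(x)^{1/2}dW,
$$

with $x\in\mathbb R^K$ and marginals $p_t$ and $q_t$. Given observations $y_1,\dots,y_N$ at times $t_1,\dots,t_N$, the negative evidence lower bound (ELBO) is

$$
\mathcal L(\mathbb Q)=-\sum_i\mathbb E_{\mathbb Q}\log p(y_i\mid x(t_i))+\mathrm{KL}(\mathbb Q\|\mathbb P).
$$

Girsanov's theorem [6] gives

$$
\mathrm{KL}(\mathbb Q\|\mathbb P)=\mathrm{KL}(q_0\|p_0)+\underbrace{\frac12\int_0^T\mathbb E_{q_t}\big|\Sigma^{-1/2}(f-f_p)\big|^2dt}_{\mathcal L_{\rm path}}.\tag{1}
$$

The *gap* of $\mathbb Q$ is $\mathcal L(\mathbb Q)+\log p(y)$, its KL divergence to the exact posterior. With no observations, the gap equals (1).

**Access to the prior.** A *query* at $x$ returns the values and all derivatives of $f_p$, $\Sigma$ and $p_0$ at $x$. A *round* is a batch of queries chosen before any of their answers is seen. Computation and memory are unlimited.

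**Simulation-free methods.** An *$(R,n)$-method* is a randomized algorithm with two phases.

1. *Training* queries the prior with unrestricted adaptivity and outputs parameters $\phi$.
2. *Evaluation* takes $\phi$, a time $t$ and fresh randomness. After at most $R$ rounds, it returns a state and a vector.

Training and any single evaluation together make at most $n$ queries. We call $\phi$ *valid* if there is a variational law $\mathbb Q_\phi$ such that, at every $t$, evaluation returns $x\sim q_t$ and its drift $f(x,t)$. These are the quantities needed to estimate $\mathcal L_{\rm path}$. An invalid $\phi$ is assigned infinite KL divergence.

The algorithms in [2–5] have $R=1$, once any samples used to estimate coefficients are stored in $\phi$. The definition also allows arbitrary flows, mixtures and implicit samplers as marginals. A numerical integrator whose drift calls $f_p$ uses one round per step.

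Throughout, $c$ and $C$ denote positive absolute constants that may change between occurrences.

## 3 Background

### 3.1 The Helmholtz correction

Fix marginals $q$ and a reference drift $f_q$ that realizes them. Let $r=f_p-f_q$ be the residual. The other compatible drifts are $f_q+\tilde h$ with $\nabla\cdot(q_t\tilde h)=0$ [4]. The best path term at these marginals is

$$
\mathrm{OPT}(q)=\frac12\int_0^T\inf_{\nabla\cdot(q_t\tilde h)=0}\mathbb E_{q_t}\big|\Sigma^{-1/2}(r-\tilde h)\big|^2dt.
$$

The minimizer $h$, an orthogonal projection of $r$, is the *Helmholtz correction*.

### 3.2 Two ways to leave the Gaussian setting

This projection is an electrical flow problem with conductivity $q_t\Sigma$. Helmholtz-SDE treats the case in which the conductivity is a Gaussian density times a constant matrix. Let $\gamma$ be a Gaussian density and let $a$ be a smooth function with $1\le a\le\kappa$. We call $\kappa$ the *contrast*, and study two settings for a marginal $\pi$:

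- **(A) State-dependent diffusion:** $\pi=\gamma$ and $\Sigma=a(x)I$.
- **(B) Non-Gaussian marginals:** $\pi=a\gamma/Z$ and $\Sigma=ZI$, where $Z=\int a\,d\gamma$.

Each drops exactly one assumption of [4]. In both, $\pi\Sigma=a\gamma I$.

## 4 The limits of simulation-free variational inference

We first bound the quality of every simulation-free posterior (Section 4.1). We then show that even the value of the optimal objective cannot be found in few rounds (Section 4.2). Finally, we give a matching algorithm (Section 4.3).

### 4.1 A lower bound for computed and learned drifts

**Theorem 1 (Lower bound).** Let $R,n\ge1$ and $K=4k+2$. Suppose that

$$
k\ge C\log(2n\kappa),\qquad \kappa\ge CR^2K^7,\qquad T\ge CR.
$$

In each of settings (A) and (B), there is a distribution over priors with smooth, globally Lipschitz coefficients, a fixed $\gamma$, and $p_0=\pi$, such that the following hold.

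(i) Each prior admits a variational law $\mathbb Q^\circ$ with all marginals equal to $\pi$ and

$$\mathrm{KL}(\mathbb Q^\circ\|\mathbb P)\le CK^2T/\kappa.$$

(ii) For every $(R,n)$-method, with probability at least $1/4$ over the prior and training,

$$\mathrm{KL}(\mathbb Q_\phi\|\mathbb P)\ge\frac{cT}{R^2K^5}.$$

(iii) A $(2R+4,(2R+4)k)$-method with no training represents $\mathbb Q^\circ$ exactly.

*Proof.* We place $4^k$ insulated conducting loops in $\mathbb R^K$ and braid them at random. The prior drives each loop at its two ends, in a random direction. Any law close to the prior must carry the resulting current through the middle of most loops. Finding its direction at a middle point requires following the braid to an end, one layer per round. See Appendices B and C. $\square$

Part (ii) places no restriction on the marginals of $\mathbb Q_\phi$. Changing the marginals to compensate for a poor drift therefore does not avoid the bound. By part (iii), the number of rounds needed on these priors is determined up to a constant factor.

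**Corollary 1 (Unbounded gap).** For every $R,n\ge1$ and $M\ge2$, the priors of Theorem 1 can be chosen with

$$K=O(\log(nRM)),\qquad T=O(MR^2K^5),\qquad\kappa=O(M^2R^2K^7)$$

so that the following holds. Let $S$ be the covariance of $\gamma$, and let $p(y_i\mid x)=\mathcal N(\mathbf Cx,I)$ with $\|\mathbf CS^{1/2}\|_{\rm op}\le1$. Fix any $N\ge0$ observations and put $\Delta=NK+\sum_i|y_i|^2$. Then:

- $\mathbb Q^\circ$ has gap at most $1/M+C\Delta$;
- the simulation-based choice $\mathbb Q=\mathbb P$ has gap at most $C\Delta$;
- every $(R,n)$-method has gap at least $M-C\Delta$ with probability at least $1/4$.

*Proof.* The observations change each bound by $O(\Delta)$; see Appendix C.4. $\square$

For example, take setting (A) with $N=0$. Simulation-based VI is exact, and a known Gaussian marginal supports a law within $1/M$ of the target. Every $(R,n)$-method nevertheless loses $M$ nats with constant probability.

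### 4.2 Estimating the optimal objective

One might try to estimate $\mathrm{OPT}(q)$ without constructing a drift. Section 4.3 does this in the Gaussian setting. It is impossible in few rounds in settings (A) and (B).

**Theorem 2 (Hardness of the objective).** Under the hypotheses of Theorem 1, in each setting there are two distributions over priors. Under the first, $\mathrm{OPT}(\pi)\le CK^2T/\kappa$. Under the second, $\mathrm{OPT}(\pi)\ge cT/(R^2K^5)$. For any algorithm making $n$ queries in $R$ rounds in total, the two output laws are within $4n^32^{-k}$ in total variation.

*Proof.* Reversing the force at one end of every loop makes its two ends oppose each other. Detecting the reversal requires matching the ends. See Appendix C.5. $\square$

### 4.3 A matching algorithm

Let $q_t=\mathcal N(m(t),S(t))$ with continuously differentiable parameters, and let $f_q$ be the affine reference drift of [4]. Suppose $\Sigma$ is constant and positive definite. After a linear change of variables, $\Sigma=I$. We call $r$ *regular* if it and its first two spatial derivatives are continuous in $(x,t)$ and grow polynomially in $x$, uniformly in $t$. This is the regularity assumed in [4].

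**Randomized potentials.** Let $\Lambda=S^{-1}$ have eigenvalues $\lambda_i\in[\lambda_-,\lambda_+]$ at all times. Define

$$
\Gamma=1+\lfloor\log_2(\lambda_+/\lambda_-)\rfloor,\qquad \varrho(u)=\frac1\Gamma\sum_{i=1}^{\Gamma}2^i\lambda_-e^{-2^i\lambda_-u},\quad u>0.
$$

Let $\Omega=Dr-(Dr)^\top$ be the vorticity of the residual. For independent $u\sim\varrho$ and $\xi\sim\mathcal N(0,I)$, set

$$
x'=m+e^{-u\Lambda}(x-m)+(I-e^{-2u\Lambda})^{1/2}S^{1/2}\xi,\qquad \hat A(x)=\frac{e^{-u\Lambda}\,\Omega(x')\,e^{-u\Lambda}}{\varrho(u)}.
$$

For a matrix field $A$, write $\delta A=A\Lambda(x-m)-\operatorname{div}A$, with the divergence taken along rows. Draw $n$ independent pairs $(u,\xi)$ once. Let $\hat h$ be the average of the resulting fields $\delta\hat A$.

To state the error, work in an eigenbasis of $\Lambda$. With $\nu_{ij}=\lambda_i+\lambda_j$, put

$$
\omega^2=\sum_{i<j}\frac{\Omega_{ij}^2}{\nu_{ij}},\qquad \mathcal V_t=\mathbb E_{q_t}\Big[\omega^2+2\sum_{i<j}\frac{|\nabla\Omega_{ij}|^2}{\nu_{ij}^2}\Big].
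$$

**Theorem 3 (No truncation in the Gaussian setting).** Suppose $r$ is regular.

(i) Let $x\sim q_t$ and $\hat g=\frac12\langle\Omega(x),\hat A(x)\rangle_F$. Then

$$\mathbb E\hat g=\mathbb E_{q_t}|h|^2,\qquad\mathbb E\hat g^2\le4\Gamma^2\,\mathbb E_{q_t}\omega^4.$$

Hence, for uniform $t$, the quantity $\frac T2(|r(x,t)|^2-\hat g)$ is an unbiased two-query estimator of $\mathrm{OPT}(q)$.

(ii) For every draw, $f_q+\hat h$ is the drift of a variational law with marginals $q$. Moreover,

$$\mathbb E\,\mathcal L_{\rm path}\le\mathrm{OPT}(q)+\frac\Gamma n\int_0^T\mathcal V_t\,dt.$$

*Proof.* Each $\hat A$ is antisymmetric, which makes $\delta\hat A$ divergence-free with respect to $q_t$. Mehler's formula shows that its mean is $h$. See Appendix D. $\square$

The dimension enters these bounds only through the displayed norms. By comparison, when $S=I$, the degree-$\ell$ correction can have squared error $2\mathcal V_t/((\ell+1)(\ell+2))$, as shown in Appendix D. Guaranteeing squared error $\varepsilon\mathcal V_t$ by truncation thus takes $K\binom{K+\ell}{\ell}$ coefficients with $\ell\gtrsim\varepsilon^{-1/2}$. Theorem 3 needs $O(1/\varepsilon)$ queries.

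**Corollary 2 (Factor $\kappa$ is achievable).** Let $q_t>0$ have a reference drift $f_q$ with $\int_0^T\mathbb E_{q_t}(|f_q|+\|\Sigma\|)\,dt<\infty$. Suppose that

$$\gamma_tI\preceq q_t\Sigma\preceq\kappa\gamma_tI$$

for a continuously differentiable Gaussian path $\gamma_t$, and that $\tilde r=(q/\gamma)r$ is regular. Form $\hat h$, $\Gamma$ and $\mathcal V_t$ from $(\gamma,\tilde r)$. Then $f_q+(\gamma/q)\hat h$ realizes $q$, and

$$\mathbb E\,\mathcal L_{\rm path}\le\kappa\,\mathrm{OPT}(q)+\frac\Gamma n\int_0^T\mathcal V_t\,dt.$$

*Proof.* The two projection norms agree up to the contrast; see Appendix D. $\square$

On the priors of Theorem 1, this method uses at most two rounds, and $n=\kappa^{O(1)}$ queries make its Monte Carlo term smaller than $T/\kappa$. For such $n$, Theorem 1 applies with $K=O(\log\kappa)$. With a bounded number of rounds, the factor $\kappa$ therefore cannot be improved by more than $O(\log^7\kappa)$.

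## 5 Related Work

**Simulation-free inference.** The closest earlier lower bound is that of Smith et al. [4]. It concerns two specific choices of drift on a linear model, and their own correction overcomes it. Gauge Matching [5] learns a skew-symmetric generator, which may depend on the state. Neural conservation laws [7, 8] parameterize densities and compatible fluxes together. Theorem 1 applies to all of these constructions when they access the prior by queries.

**Lower bounds on adaptivity.** Query and round lower bounds are known for log-concave sampling [9, 10] and for diffusion sampling with approximate scores [11, 12]. In those problems the difficulty is drawing a sample. In our setting (A) the marginal is a known Gaussian, the oracle is exact, and training may be fully sequential.

Lower bounds for local and distributed Laplacian solvers [13, 14] are the nearest discrete analogues. Our combinatorial argument adapts pointer chasing [15], the Feistel construction [16], and the analysis of partially queried Feistel chains [17]. What we add is their embedding in smooth diffusions and a current estimate that holds for every choice of marginals.

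**Computing the projection.** The identity behind Theorem 3 belongs to Gaussian Hodge theory [18]. Antisymmetric potentials are a standard way to enforce zero divergence [7]. Smith et al. give a semigroup formula for the gradient component and report that its direct estimation has too much variance. Flux Matching [19] writes the projected residual as an autocorrelation and estimates it by Langevin simulation. Ornstein–Uhlenbeck representations of Gaussian divergences also appear in high-accuracy sampling [20]. Theorem 3 combines these ideas by randomizing the antisymmetric potential, which keeps every draw compatible and yields explicit variance bounds.

## 6 Discussion

The limitations listed in [4] are of two kinds. Polynomial truncation can be removed with one round of queries. Gaussian marginals and state-independent diffusion cannot be given up without a worst-case loss that is nearly linear in the contrast, even if the correction is learned.

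Our lower bounds concern query access. The hard priors contain random tables larger than the query budget, so the theorems do not rule out good learned corrections for structured priors or methods that inspect a prior's weights. We have not optimized the powers of $K$. Theorem 1 shows that a constant-factor approximation needs $\sqrt\kappa/K^{O(1)}$ rounds. Whether that many rounds of polynomial size suffice for all smooth priors of contrast $\kappa$ remains open.

# Appendix

- A: Cited results
- B: The hard priors
- C: Proofs of the lower bounds
- D: Proofs of the upper bounds

**Notation.** We write $\|\cdot\|_\mu$ for the $L^2(\mu)$ norm. In Appendices B and C the diffusion matrix is a scalar times the identity, and $\Sigma$ denotes that scalar.

## A Cited results

**Feynman–Kac bound [21].** Let $\mathbb Q^\circ$ be a conservative diffusion started from an invariant law $\pi$, with closed symmetrized Dirichlet form $\mathcal E$. Reversibility is not required. For bounded $V$,

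$$
\log\mathbb E_{\mathbb Q^\circ}e^{\int_0^TV(x(t))dt}\le T\Phi(V),\qquad \Phi(V)=\sup_{g\ge0,\ \|g\|_\pi=1}\Big\{\int Vg^2d\pi-\mathcal E(g,g)\Big\}.
$$

Combining this with the Donsker–Varadhan inequality, in the spirit of [22], gives for every path law $\mathbb Q$

$$
\int_0^T\mathbb E_{q_t}V\,dt\le\mathrm{KL}(\mathbb Q\|\mathbb Q^\circ)+T\Phi(V).\tag{2}
$$

**Superposition principle [23, Theorem 2.5].** Suppose a narrowly continuous curve of probability measures $q_t$ solves the weak Fokker–Planck equation for $(f,\Sigma)$, and $\int_0^T\mathbb E_{q_t}(|f|+\|\Sigma\|)\,dt<\infty$. Then the SDE has a weak solution on $[0,T]$ with marginals $q_t$.

## B The hard priors

In this section, we construct the priors and prove parts (i) and (iii) of Theorem 1.

### B.1 Braided tubes

Set $L=4R+6$. Write $x=(s,v,z)$ with $s,v\in\mathbb R$ and $z=(z_1,\dots,z_{2k})\in(\mathbb R^2)^{2k}$. Let

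$$\gamma=\mathcal N\big(0,\operatorname{diag}(L^2,1,\dots,1)\big).$$

The first $k$ pairs of $z$ form register $0$, and the remaining pairs form register $1$. The *bit* of a pair is $0$ if its first coordinate is positive and $1$ if it is negative. For $w=(w_0,w_1)\in\{0,1\}^k\times\{0,1\}^k$, let $\mathcal C_w$ be the open set on which the registers have bits $w_0$ and $w_1$.

Draw independent uniform tables $F_1,\dots,F_L:\{0,1\}^k\to\{0,1\}^k$. Extend each $w$ by

$$w_{j+1}=w_{j-1}\oplus F_j(w_j),\qquad 1\le j\le L.$$

Each step $(w_{j-1},w_j)\mapsto(w_j,w_{j+1})$ is a bijection. We call $F_1(w_1),\dots,F_L(w_L)$ the *entries of $w$*.

Fix a smooth angle $\theta(s)$ that is zero for $s\le1/3$ and equals a half turn for $s\ge2/3$. In *layer* $j$, rotate the $i$th pair of register $(j-1)\bmod2$ through the angle $\theta(s-j+1)F_j(w_j)_i$. Let $O_w(s)$ be the product of these commuting rotations over all layers. A half turn flips a bit, so the registers of $O_w(j)\mathcal C_w$ hold $w_j$ and $w_{j+1}$.

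Define the *tube*

$$\mathcal T_w=\{(s,v,O_w(s)\zeta):s,v\in\mathbb R,\ \zeta\in\mathcal C_w\}.$$

The tubes are disjoint. Indeed, for $s\in[j-1,j]$, the stationary register determines $w_j$ and hence the current rotation. Undoing that rotation determines $w_{j-1}$, and hence $w$. Outside $[0,L]$ the cross-sections do not change.

**Cutoffs.** For $m=1,\dots,4$, let

$$D_m=\Big\{\zeta\in\mathbb R^2:\ |\zeta^{(1)}|\ge\frac{5-m}{32k},\ \ |\zeta|\le3\sqrt k+m\Big\},$$

where $\zeta^{(1)}$ is the first coordinate. For $m\le3$, choose a smooth even $\chi_m:\mathbb R^2\to[0,1]$ that equals $1$ on $D_m$ and is supported in the interior of $D_{m+1}$. Mollification gives such functions with derivatives of order $p$ bounded by $C_pk^p$. Put

$$B_m(\zeta)=\prod_{i=1}^{2k}\chi_m(\zeta_i),\qquad B_m^w(x)=\mathbf 1_{\mathcal T_w}(x)\,B_m(O_w(s)^\top z).$$

Each $B_m^w$ is smooth. On its support $|z|\le Ck$. Also $|\nabla B_m|\le Ck^{3/2}$ and $\|O_w'\|_{\rm op}\le C$. Therefore

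$$|\nabla B_m^w|\le Ck^{5/2}.\tag{3}$$

For standard Gaussian $\zeta$, a union bound gives

$$\Pr(B_1(\zeta)\ne1)\le2k\Big(\frac1{8k}+e^{-9k/2}\Big)\le\frac12.$$

Define $\mu=\mathbb E B_1(\zeta)/L$, so that $\mu\ge1/(2L)$. By evenness, each cell $\mathcal C_w$ contributes a fraction $4^{-k}$ of this expectation.

### B.2 Coefficients

Fix smooth, compactly supported functions $b_1,b_2,\alpha,\beta:\mathbb R\to[0,1]$ such that:

- $b_1=1$ on $[-2,3]$;
- $b_2=1$ on $\{2\le|v|\le3\}$ and $b_2=0$ on $[-1,1]$;
- $\alpha=1$ on $[-1,2]$, with support in $[-2,3]$;
- $\beta=1$ on $[-2,2]$, with support in $[-3,3]$.

Define $a$ by

$$\log a=(\log\kappa)\,b_1(s/L)\,b_2(v)\sum_wB_2^w.$$

Each tube thus contains two conducting rails, one at $v>0$ and one at $v<0$. Define $\Sigma$ and $\pi=a\gamma/\Sigma$ according to setting (A) or (B). By rotation invariance, $Z$ does not depend on the tables. Since $a=\kappa$ on a set of $\gamma$-measure at least $c$, we have $c\kappa\le Z\le\kappa$. In both settings,

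$$1\le\Sigma\le\kappa,\qquad\pi\le C\gamma.\tag{4}$$

Draw independent uniform signs $\sigma_w$, and fix $\tau\in\{\pm1\}$. Theorem 1 uses $\tau=1$. Let $\gamma_0$ be the Gaussian density of $(s,v)$, and put $\Theta(s,v)=\alpha(s/L)\beta(v)/L$. Define

$$
U^\perp=\sum_w\sigma_wB_1^w\,(\mathbf 1_{s<0}+\tau\mathbf 1_{s>L})\,\frac{\partial_s\Theta}{\gamma_0}\,(0,1,0),
$$

$$
U^\parallel=-\sum_w\sigma_wB_1^w\,\frac{\partial_v\Theta}{\gamma_0}\,\big(1,0,O_w'O_w^\top z\big).
$$

The first field pushes mass between the rails at the two ends of a tube. It is smooth because $\partial_s\Theta=0$ for $s\in[-L,2L]$. The second field carries mass along the rails. Since $\gamma_0\ge c/L$ on the support of $\Theta$,

$$|U^\perp|\le C/L,\qquad|U^\parallel|\le Ck,\qquad a=\kappa\ \text{ wherever }U^\parallel\ne0.\tag{5}$$

The prior starts from $\pi$ and has drift

$$f_p=\frac\Sigma2\nabla\log(a\gamma)+\frac\Sigma aU^\perp.$$

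Its coefficients are smooth and agree with those of an Ornstein–Uhlenbeck process outside a compact set. They are therefore globally Lipschitz.

*Proof of Theorem 1(i).* Let $\tau=1$. Let $\mathbb Q^\circ$ start from $\pi$ and have drift $f^\circ=f_p+(\Sigma/a)U^\parallel$. Its generator is

$$\mathcal A^\circ g=\frac1\pi\Big[\frac12\nabla\cdot(a\gamma\nabla g)+\gamma\,(U^\perp+U^\parallel)\cdot\nabla g\Big].\tag{6}$$

The $w$th summand of $U^\perp+U^\parallel$ is the push-forward of

$$\sigma_w\mathbf 1_{\mathcal C_w}(\zeta)B_1(\zeta)\,(-\partial_v\Theta,\partial_s\Theta,0)/\gamma_0$$

under the diffeomorphism $(s,v,\zeta)\mapsto(s,v,O_w(s)\zeta)$. This field is $\gamma$-divergence-free, and the diffeomorphism preserves $\gamma$. Hence $\nabla\cdot(\gamma(U^\perp+U^\parallel))=0$.

It follows that $\pi$ solves the stationary Fokker–Planck equation. The SDE is well posed, so $\pi$ is invariant. Its symmetrized Dirichlet form is

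$$\mathcal E(g,g)=\frac12\int a|\nabla g|^2d\gamma,\qquad g\in H^1(\gamma).$$

By (4) and (5),

$$|f^\circ-f_p|^2/\Sigma=\Sigma|U^\parallel|^2/a^2\le Ck^2/\kappa.\tag{7}$$

Thus both $\mathrm{KL}(\mathbb Q^\circ\|\mathbb P)$ and $\mathrm{KL}(\mathbb P\|\mathbb Q^\circ)$ are at most $Ck^2T/\kappa$. $\square$

### B.3 What a query reveals

Store the signs in two further tables. The *left label* of $w$ is $\sigma_w$, stored at address $(w_0,w_1)$. Its *right label* is $\tau\sigma_w$, stored at address $(w_L,w_{L+1})$.

**Lemma 1.** A query at $x$ can be answered by reading at most one table value, whose address depends only on $x$. Conversely, any table value can be read with one round of at most $k$ queries.

*Proof.* Suppose $s\in[j-1,j]$. Then $U^\perp=0$ near $x$. If a pair in the stationary register has first coordinate zero, then $a=1$ near $x$ and nothing need be read.

Otherwise, let $b$ be the bit string of that register. Earlier layers only change signs of pairs, and $\chi_2$ is even. Near $x$, the sum $\sum_wB_2^w$ is therefore $B_2$ evaluated after undoing layer $j$ alone. This requires only $F_j(b)$.

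If $s\notin[0,L]$, then $\sum_wB_m^w=B_m(z)$ near $x$. The only unknown is the label addressed by the bits of $z$. If some bit is undefined, all cutoffs vanish nearby.

For the converse, we read $F_j(b)_i$ as follows. Take $v=5/2$, and choose $s$ so that $\theta(s-j+1)$ is a quarter turn. Encode $b$ in the stationary register using pairs $(\pm1,0)$. Set the $i$th moving pair to $(1,0)$ and the other moving pairs to $(1,1)$. Then $a=\kappa$ if $F_j(b)_i=0$, and $a=1$ otherwise. A label is read from the $v$-component of $f_p$ at a point of the corresponding cell with $v=0$, $B_1=1$ and $\partial_s\Theta\ne0$. $\square$

*Proof of Theorem 1(iii).* Draw $(s,v,\zeta)$ from the law that $\pi$ would have if all $F_j$ were zero. If $s\notin[0,L]$, return this state. If $s\in[j-1,j]$, read $F_j$ at the bits of the stationary register and apply the rotation of layer $j$. By rotation invariance and the formula for $a$ in Lemma 1, the result has law $\pi$.

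Now follow the entries of its tube to the nearer end and read the label. Including the first read, this takes at most $L/2+1=2R+4$ rounds. The values read determine $f^\circ$ at the sampled state. $\square$

## C Proofs of the lower bounds

By Lemma 1, we may assume that a method reads the tables directly, making at most $n$ reads with the same round structure. We first show that it rarely finds the label of the tube it samples. We then show that a small KL divergence requires this information.

### C.1 Few rounds do not connect the middle to an end

Call $w$ *exposed* if training reads two consecutive entries of $w$. Their addresses determine $w$, so at most $n^2$ tubes are exposed.

Let $\mathcal B$ be the event that the returned state has $|s-L/2|\le1/4$ and lies in an unexposed tube, one of whose labels was read in either phase. Put $\epsilon_0=4n^32^{-k}$.

**Lemma 2.** For every $(R,n)$-method, $\Pr(\mathcal B)\le\epsilon_0$. If there is no training, the transcripts under $\tau=1$ and $\tau=-1$ are within $\epsilon_0$ in total variation.

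*Proof.* Fix the method's randomness, and process the reads of each round in a fixed order. Labels can be sampled on first use. A new label is forced if the other label of its tube has already been read, and is a fresh sign otherwise.

Consider an *ideal* experiment in which the forced value is used only if all $L$ entries of the tube have also been read. That condition is determined by the transcript. In the ideal experiment, the unread values of $F$ therefore remain independent and uniform given the transcript.

We use the following observation. Given the transcript, choose a state $(w_j,w_{j+1})$ and follow its chain toward one end. If the chain meets an unread entry, then it reaches any specified end address with probability at most $2^{-k}$. To see this, condition on all values except the first unread entry. Distinct values of that entry give distinct next states, and the remaining layers act as a fixed bijection.

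We exclude three events in the ideal experiment.

1. *A label is read after the opposite label, while their tube still has an unread entry.* By the observation, this has probability at most $n^22^{-k}$. The real and ideal experiments can be coupled to agree until it occurs.

2. *A value $F_j(b)$ first read in an evaluation round equals $b^-\oplus b^+$, where $F_{j-1}(b^-)$ and $F_{j+1}(b^+)$ are read no later than that round.* When the batch is submitted, the at most $n^2$ candidates $b^-\oplus b^+$ are fixed, and $F_j(b)$ is uniform. The total probability is at most $n^32^{-k}$.

3. *The returned middle state leads to a label that was read, through a chain containing an unread entry.* For $|s-L/2|\le1/4$, the returned point determines $(w_{L/2},w_{L/2+1})$ without reference to the tables. The observation bounds the probability by $2n2^{-k}$.

These probabilities sum to at most $\epsilon_0$.

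Suppose event 2 does not occur. Consider a run of consecutive entries of an unexposed tube, all of which have been read. Let $t_j\in\{0,\dots,R\}$ be the round in which entry $j$ was first read, with training counted as round $0$.

No interior index can satisfy $t_j\ge\max(t_{j-1},t_{j+1})$. For $t_j\ge1$ this would be event 2, and for $t_j=0$ the tube would be exposed. Hence $t_j\ge t_{j-1}$ implies $t_{j+1}>t_j$. The run consists of a strictly decreasing sequence followed by a strictly increasing one, so its length is at most $2R+2<L/2$.

Joining the middle to an end takes $L/2$ entries. If event 3 also fails, $\mathcal B$ cannot occur. This proves the first claim.

Without training, no tube is exposed. Outside events 1 and 2, every label is then a fresh sign. For either $\tau$, the transcript is within $(n^2+n^3)2^{-k}$ of the transcript with independent labels. This proves the second claim. $\square$

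### C.2 A small KL divergence forces the currents

Let $\tau=1$. Fix smooth functions $H,G$ with values in $[0,1]$ and first two derivatives bounded by $C$, such that:

- $H(v)=0$ for $v\le-1/2$ and $H(v)=1$ for $v\ge1/2$;
- $G(s)=1$ for $s\le L/2-1/4$ and $G(s)=0$ for $s\ge L/2+1/4$.

Put $\psi_w=B_3^wH$. For a variational law with drift $f$, whose $s$-component is $f_s$, define

$$
Y_w=-\psi_w\big(f_sG'+\tfrac12\Sigma G''\big),\qquad J_w=\frac1T\int_0^T\mathbb E_{q_t}Y_w\,dt.
$$

Thus $J_w$ is the average probability current through the middle of the upper rail of $w$. Given $F$, the value $Y_w$ is a function of the returned state and drift alone.

**Lemma 3.** There is an absolute $c_1>0$ such that the following holds for $T\ge CL$ and for every realization of the tables and signs. If a variational law satisfies $\mathrm{KL}(\mathbb Q\|\mathbb Q^\circ)\le c_1T/(k^5L^2)$, then

$$\sum_w\big|J_w-\sigma_w\mu4^{-k}\big|\le\mu/16.$$

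*Proof.* The proof has three steps: (i) choose a test function that varies only in the insulation; (ii) bound the currents using Itô's formula and (2); (iii) estimate the resulting supremum.

**Step (i).** Choose $\varepsilon_w\in\{\pm1\}$ to be the sign of $J_w-\sigma_w\mu4^{-k}$. Set

$$\psi=\sum_w\varepsilon_w\psi_w,\qquad\bar\mu=\mu4^{-k}\sum_w\varepsilon_w\sigma_w.$$

The tubes are disjoint, so $|\psi|\le1$. By (3), $|\nabla\psi|\le A_0:=Ck^{5/2}$, and we may take $A_0\ge1$.

The cutoffs are nested, and $b_2$ and $\beta'$ vanish near the support of $H'$. Hence $a=1$ and $U^\parallel=0$ near the support of $\nabla\psi$. Equation (6) gives

$$\pi\,\mathcal A^\circ\psi=\tfrac12\nabla\cdot(\gamma\nabla\psi)+\gamma\,U^\perp\cdot\nabla\psi,\qquad\pi\Sigma|\nabla\psi|^2=\gamma|\nabla\psi|^2.\tag{8}$$

Every $O_w$ is constant on the support of $G'$, so $\nabla G\cdot\nabla\psi=0$.

Since $B_3^w=1$ near the support of $B_1^w$, we also have

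$$G\,U^\perp\cdot\nabla\psi=\mathbf 1_{s<0}\sum_w\varepsilon_w\sigma_wB_1^w\,\frac{\partial_s\Theta}{\gamma_0}H'.\tag{9}$$

This function is bounded by $C/L$. Its $\gamma$-integral is $\bar\mu$, because $\Theta(0,v)=1/L$ on the support of $H'$.

**Step (ii).** The generator of $\mathbb Q$ maps $G\psi$ to

$$G\mathcal A^\circ\psi+G(f-f^\circ)\cdot\nabla\psi-\sum_w\varepsilon_wY_w.$$

The martingale in Itô's formula has a bounded integrand, and $|G\psi|\le1$. Therefore

$$T\sum_w\varepsilon_wJ_w\le2+\int_0^T\mathbb E_{q_t}\big[G\mathcal A^\circ\psi+G(f-f^\circ)\cdot\nabla\psi\big]dt.$$

For $\lambda>0$, Young's inequality gives

$$\lambda G(f-f^\circ)\cdot\nabla\psi\le\frac{|f-f^\circ|^2}{2\Sigma}+\frac{\lambda^2}2\Sigma|\nabla\psi|^2.$$

Set $V=\lambda G\mathcal A^\circ\psi+\frac12\lambda^2\Sigma|\nabla\psi|^2$. This function is bounded, since each coordinate is bounded wherever the corresponding derivative of $\psi$ is nonzero. Applying (1) relative to $\mathbb Q^\circ$, and then (2), we obtain

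$$\sum_w\varepsilon_wJ_w\le\frac2T+\frac{2\,\mathrm{KL}(\mathbb Q\|\mathbb Q^\circ)}{\lambda T}+\frac{\Phi(V)}\lambda.\tag{10}$$

**Step (iii).** Let $g\ge0$ with $\|g\|_\pi=1$. Write $D=\|\nabla g\|_\gamma$ and $\bar g=\int g\,d\gamma$. The Gaussian Poincaré inequality gives $\|g-\bar g\|_\gamma\le LD$. By (4), $|1-\bar g|\le\|g-\bar g\|_\pi\le CLD$. It follows that

$$\|g\|_\gamma\le1+CLD,\qquad\int|g^2-1|\,d\gamma\le CLD(1+LD).$$

Use (8) and integrate by parts, recalling that $\nabla G\cdot\nabla\psi=0$. Together with (9), this gives

$$
\begin{aligned}
\int Vg^2d\pi&=-\lambda\int Gg\,\nabla g\cdot\nabla\psi\,d\gamma+\lambda\int G(U^\perp\cdot\nabla\psi)g^2d\gamma+\frac{\lambda^2}2\int|\nabla\psi|^2g^2d\gamma\\
&\le\lambda\bar\mu+C\lambda A_0D(1+LD)+C\lambda^2A_0^2(1+L^2D^2).
\end{aligned}
$$

Take $\lambda=\eta/(A_0^2L)$ for a small absolute constant $\eta$. The terms quadratic in $D$ then sum to at most $D^2/4$. The linear term is at most $D^2/4+C\lambda^2A_0^2$. Since $\mathcal E(g,g)\ge D^2/2$, we conclude that $\Phi(V)/\lambda\le\bar\mu+C\eta/L$.

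Substituting into (10) yields

$$\sum_w\big|J_w-\sigma_w\mu4^{-k}\big|\le\frac2T+\frac{2A_0^2L}{\eta T}\mathrm{KL}(\mathbb Q\|\mathbb Q^\circ)+\frac{C\eta}L.$$

Choose $\eta$ small, then $c_1$ small, and take $T/L$ large. The right side is then at most $1/(32L)\le\mu/16$. $\square$

### C.3 Proof of Theorem 1(ii)

Draw the prior, run training, and evaluate at a uniform time. Let $\mathbb E'$ and $\Pr'$ average only over that time and the evaluation randomness.

**Step (i): currents computed without the label.** Let $\mathcal N_w$ be the event that neither phase reads a label of $w$. Define

$$\hat J_w=\mathbb E'[Y_w\mathbf 1_{\mathcal N_w}],$$

with $\hat J_w=0$ if the expectation does not converge absolutely. This definition does not require $\phi$ to be valid.

Fix $F$, the other signs, the time, and all of the method's randomness. Changing $\sigma_w$ does not affect the run until a label of $w$ is read. Hence $Y_w\mathbf 1_{\mathcal N_w}$, and therefore $\hat J_w$, does not depend on $\sigma_w$. This gives $\Pr(\sigma_w\hat J_w\le0)\ge1/2$.

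Call $w$ *wrong* if $\sigma_w\hat J_w\le0$. The fraction of wrong tubes lies in $[0,1]$ and has mean at least $1/2$. It is thus at least $1/4$ with probability at least $1/3$. By Lemma 2 and Markov's inequality, $\Pr'(\mathcal B)\le12\epsilon_0$ with probability at least $11/12$. Both properties hold with probability at least $1/4$. Fix such an outcome.

**Step (ii): comparison with the true currents.** Suppose that $\phi$ is valid and $\mathrm{KL}(\mathbb Q_\phi\|\mathbb Q^\circ)\le c_1T/(k^5L^2)$.

On the support of $G'$ we have $\partial_sa=0$, so $|f^\circ_s|\le C\kappa$. By (1) and (4), $\mathbb E'|f-f^\circ|^2\le C\kappa$. At most one $Y_w$ is nonzero at any point, so

$$\mathbb E'\Big(\sum_w|Y_w|\Big)^2\le C\kappa^2.$$

By Cauchy–Schwarz,

$$\sum_{w\text{ unexposed}}|J_w-\hat J_w|\le\mathbb E'\Big[\mathbf 1_{\mathcal B}\sum_w|Y_w|\Big]\le C\kappa\sqrt{\epsilon_0}\le\frac\mu{16}.$$

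The last inequality uses $k\ge C\log(2n\kappa)$ and $L\le\kappa$. Adding the bound of Lemma 3 gives

$$\sum_{w\text{ unexposed}}\big|\hat J_w-\sigma_w\mu4^{-k}\big|\le\mu/8.$$

However, at least $4^k/4-n^2>4^k/8$ tubes are both wrong and unexposed. Each contributes at least $\mu4^{-k}$ to this sum, a contradiction.

**Step (iii): returning to the prior.** On the chosen event, either $\phi$ is invalid or $\mathrm{KL}(\mathbb Q_\phi\|\mathbb Q^\circ)>c_1T/(k^5L^2)$. By (1) and (7),

$$\mathrm{KL}(\mathbb Q_\phi\|\mathbb Q^\circ)\le2\,\mathrm{KL}(\mathbb Q_\phi\|\mathbb P)+Ck^2T/\kappa.$$

Since $\kappa\ge CR^2K^7$, the last term is at most half of $c_1T/(k^5L^2)$. The claim follows from $L\le10R$. $\square$

### C.4 Proof of Corollary 1

Take $T=C_1MR^2K^5$, $\kappa=C_2M^2R^2K^7$ and $k=\lceil C_3\log(nRM)\rceil$, choosing the constants large in that order. The hypotheses of Theorem 1 hold. Its lower bound is at least $M$. By (7), the KL divergence between $\mathbb P$ and $\mathbb Q^\circ$ is at most $1/M$ in either direction.

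Drop the normalizing constant of the likelihood, which does not affect any gap. With $\tilde x=S^{-1/2}x$, each negative log likelihood lies in $[0,|y_i|^2+|\tilde x|^2]$. By (4), $\mathbb E_\pi|\tilde x|^2\le CK$. The Donsker–Varadhan inequality also gives

$$\mathbb E_{p_t}|\tilde x|^2\le4\,\mathrm{KL}(p_t\|\pi)+4\log\mathbb E_\pi e^{|\tilde x|^2/4}\le CK.$$

Hence

$$0\le-\log p(y)\le\mathcal L(\mathbb P)\le C\Delta,\qquad\mathcal L(\mathbb Q^\circ)\le1/M+C\Delta.$$

Since $\mathcal L(\mathbb Q_\phi)\ge\mathrm{KL}(\mathbb Q_\phi\|\mathbb P)$, all three claims follow. $\square$

### C.5 Proof of Theorem 2

Use the distributions with $\tau=1$ and $\tau=-1$. Lemma 2 gives the total variation bound, and Theorem 1(i) bounds the optimum when $\tau=1$.

Let $\tau=-1$. The reference drift $f_q=\frac\Sigma2\nabla\log(a\gamma)$ preserves $\pi$ and has residual $r=(\Sigma/a)U^\perp$. Put $\psi=\sum_w\sigma_w\psi_w$. The calculation in (9), applied at both ends, gives

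$$\int r\cdot\nabla\psi\,d\pi=\int U^\perp\cdot\nabla\psi\,d\gamma=2\mu.$$

Both $\psi$ and $\nabla\psi$ are bounded. A cutoff argument therefore gives $\int\tilde h\cdot\nabla\psi\,d\pi=0$ for every $\pi$-divergence-free $\tilde h\in L^2(\pi)$. By Cauchy–Schwarz and the second identity in (8),

$$2\mu=\int(r-\tilde h)\cdot\nabla\psi\,d\pi\le A_0\,\|\Sigma^{-1/2}(r-\tilde h)\|_\pi.$$

Thus $\mathrm{OPT}(\pi)\ge2T\mu^2/A_0^2\ge cT/(R^2K^5)$. $\square$

## D Proofs of the upper bounds

*Proof of Theorem 3.* Fix $t$, translate so that $m=0$, and diagonalize $\Lambda$. All norms are in $L^2(q_t)$. We (i) identify the exact potential, (ii) randomize it, and (iii) check compatibility.

**Step (i).** The adjoint of $\partial_j$ is $\partial_j^*=-\partial_j+\lambda_jx_j$, and $[\partial_i,\partial_j^*]=\lambda_i\mathbf 1_{i=j}$. Write $\mathsf N=\sum_j\partial_j^*\partial_j$. In this notation, $(\delta A)_i=\sum_j\partial_j^*A_{ij}$ and $\Omega_{ij}=\partial_jr_i-\partial_ir_j$.

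Let $A$ be antisymmetric. The operators $\partial_j^*$ commute, so $\sum_i\partial_i^*(\delta A)_i=0$. This says that $\delta A$ is $q_t$-divergence-free. The commutation relation also gives

$$
\|\delta A\|^2=\sum_{i,j}\lambda_j\|A_{ij}\|^2+\sum_{i,j,l}\langle\partial_lA_{ij},\partial_jA_{il}\rangle\le\sum_{i<j}\big(\nu_{ij}\|A_{ij}\|^2+2\|\nabla A_{ij}\|^2\big).\tag{11}
$$

We claim that

$$h=\delta A,\qquad A_{ij}=(\mathsf N+\nu_{ij})^{-1}\Omega_{ij}.\tag{12}$$

First let $r$ be polynomial, and set $g_i=(\mathsf N+\lambda_i)^{-1}r_i$, which is again polynomial. Since $\partial_j\mathsf N=(\mathsf N+\lambda_j)\partial_j$, we have $A_{ij}=\partial_jg_i-\partial_ig_j$. Consequently,

$$(\delta A)_i+\partial_i\sum_j\partial_j^*g_j=(\mathsf N+\lambda_i)g_i=r_i.$$

This splits $r$ into a divergence-free field and the gradient of a polynomial, so it is the Helmholtz decomposition.

The resolvent in (12) is bounded from $L^2$ to $H^1$. By (11), both sides of $h=\delta A$ are thus continuous in $r$ as maps from $H^1(q_t)$ to $L^2(q_t)$. Density of polynomials proves (12) for regular $r$.

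**Step (ii).** Mehler's formula states that $e^{-u\mathsf N}g(x)=\mathbb E_\xi g(x')$. Hence

$$\mathbb E\hat A_{ij}=\int_0^\infty e^{-u\nu_{ij}}e^{-u\mathsf N}\Omega_{ij}\,du=A_{ij}.$$

Integration by parts now gives

$$\mathbb E\hat g=\sum_{i<j}\langle\Omega_{ij},A_{ij}\rangle=\langle r,\delta A\rangle=\|h\|^2.$$

For every $\nu\in[2\lambda_-,2\lambda_+]$, one of the rates in $\varrho$ lies in $(\nu/2,\nu]$. Therefore

$$e^{-\nu u}/\varrho(u)\le2\Gamma/\nu.\tag{13}$$

It follows that $|\hat g|\le2\Gamma\omega(x)\omega(x')$. Conditionally on $u$, both $x$ and $x'$ have law $q_t$. Cauchy–Schwarz completes the proof of part (i).

The Jacobian of $x\mapsto x'$ is a contraction. By (11) and (13),

$$\mathbb E\|\delta\hat A\|^2\le\sum_{i<j}\big(\nu_{ij}\|\Omega_{ij}\|^2+2\|\nabla\Omega_{ij}\|^2\big)\int_0^\infty\frac{e^{-2\nu_{ij}u}}{\varrho(u)}\,du\le2\Gamma\mathcal V_t.$$

The same estimate shows that $\hat A$ is square-integrable as an $H^1$-valued random variable. Thus $\mathbb E\,\delta\hat A=\delta A=h$, and independence gives $\mathbb E\|\hat h-h\|^2\le2\Gamma\mathcal V_t/n$.

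**Step (iii).** For every draw, $\hat h$ is divergence-free with respect to $q_t$ and has polynomial growth, uniformly in $t$. Hence $q$ solves the Fokker–Planck equation for $f_q+\hat h$. The superposition principle supplies a variational law with these marginals.

Finally, orthogonality gives $\|r-\hat h\|^2=\|r-h\|^2+\|h-\hat h\|^2$. Taking expectations and integrating over time proves part (ii). $\square$

**The error of truncation.** Let $S=I$ and $K\ge2$. Take $r=\delta A$, where $A$ is antisymmetric and its only nonzero entries are $A_{12}=-A_{21}=\mathrm{He}_\ell(x_1)$. Then $r$ is nonzero, divergence-free, and of pure Hermite degree $\ell+1$. So $h=r$, while its degree-$\ell$ truncation is zero.

The vorticity has pure Hermite degree $\ell$. By (12) and the definition of $\mathcal V_t$,

$$\|h\|^2=\frac1{\ell+2}\sum_{i<j}\|\Omega_{ij}\|^2,\qquad\mathcal V_t=\frac{\ell+1}2\sum_{i<j}\|\Omega_{ij}\|^2.$$

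This gives the error stated in Section 4.3.

*Proof of Corollary 2.* A field $\tilde h$ is $\gamma_t$-divergence-free exactly when $(\gamma_t/q_t)\tilde h$ is $q_t$-divergence-free. The cost of the latter correction is

$$\mathbb E_{q_t}\Big|\Sigma^{-1/2}\Big(r-\frac{\gamma_t}{q_t}\tilde h\Big)\Big|^2=\int(\tilde r-\tilde h)^\top(q_t\Sigma)^{-1}(\tilde r-\tilde h)\,\gamma_t^2\,dx.$$

By hypothesis, this lies between $\kappa^{-1}\|\tilde r-\tilde h\|_{\gamma_t}^2$ and $\|\tilde r-\tilde h\|_{\gamma_t}^2$.

The lower estimate shows that the Gaussian optimum for $\tilde r$ is at most $\kappa\,\mathrm{OPT}(q)$. The upper estimate with $\tilde h=\hat h$, together with the error bound in Theorem 3, gives the stated inequality. Compatibility follows from the superposition principle, since

$$\int_0^T\mathbb E_{q_t}\big|(\gamma_t/q_t)\hat h\big|\,dt=\int_0^T\mathbb E_{\gamma_t}|\hat h|\,dt<\infty.\qquad\square$$

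For the priors of Appendix B, with the reference drift of Appendix C.5, we have $\tilde r=U^\perp$. Its first two derivatives are bounded by $K^{O(1)}$, and $\lambda_-=L^{-2}$. Hence $\Gamma\mathcal V_t\le(KL)^{O(1)}\le\kappa^{O(1)}$. Sampling from $\pi$ takes at most one round and evaluating the correction takes one more, as claimed after Corollary 2.
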